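# How Much Coupling Is Enough? Sharp Averaging Windows for Kronecker Factoring of Gaussian Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker-factored optimizers estimate their factors by exponential moving averages. Shampoo estimates the two factors separately. Partial coupling whitens the gradient with one factor before estimating the other, and Shampoo-KL does so in both directions. We determine how long the averaging window $N=1/(1-\beta_2)$ must be in each case, for independent centered Gaussian $n\times n$ gradients whose covariance has Kronecker factors of condition number at most $\kappa$.

In the worst case, a Shampoo factor needs $N\asymp\min\{n,\kappa\}$. *One coupling, with the inverse lagged by one step, reduces this to $N\asymp\min\{\sqrt n,\log\kappa\}$ for the coupled factor.* For every fixed $k\ge2$, the $k$-th factor in a chain of such couplings needs
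$$N\asymp\min\big\{n^{1/2^{k-1}},\ (\log\kappa)^{1/(2^{k-1}-1)}\big\}.$$
Above this threshold the factor is spectrally accurate up to scale. Below it, even the LogDet divergence per coordinate can be large. *Full coupling needs only a constant window.* This last result extends to layers of bounded aspect ratio and to adaptively chosen covariances within a constant factor of a fixed Kronecker product. All results hold with high probability after a burn-in, over horizons up to $\exp(n^{\Omega(1)})$.

## 1 Introduction

Shampoo (Gupta et al., 2018) approximates the second moment of a matrix gradient by a Kronecker product, with factors built from $GG^\top$ and $G^\top G$. Minimizing the LogDet divergence leads instead to the coupled statistics $GR^{-1}G^\top$ and $G^\top L^{-1}G$ of Shampoo-KL (Lin et al., 2025).

Anonymous (2027), our starting point, proposes an intermediate design called *partial coupling*. It keeps Shampoo's left factor and couples only the right one. That paper reports empirical gains over Shampoo and proves $\mathcal O(\sqrt T)$ regret for regularized versions of both coupled methods. The two regret bounds coincide, and neither improves on the bound for online gradient descent. This leaves two questions: a) what does coupling provably improve, and b) how much of the improvement survives when coupling goes in only one direction?

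We answer both for gradients with Kronecker covariance. In this model all three designs have the same target up to scale. They differ in how many gradients they must average to find it. That number matters because the covariance changes during training, so a long average is out of date. Our contributions are:

- We prove a **window law for partial coupling** (Theorem 3.3), with matching upper and lower bounds at every fixed depth, for square layers and independent Gaussian gradients.
- In the same model, we determine **every eigenvalue of a whitened factor** up to constants, by an explicit deterministic recursion (Theorem 3.2).
- We show that **the inverse must be lagged**. If it includes the current gradient, spectral accuracy of the coupled factor requires as long a worst-case window as Shampoo (Proposition 3.4).
- We prove that **full coupling needs a window depending only on the aspect ratio and the distance from Kronecker structure**, for conditionally Gaussian gradients and any initialization (Theorem 3.5).

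| Factor ($n\times n$ Gaussian gradients) | Worst-case window |
|---|---|
| Shampoo | $\Theta(\min\{n,\kappa\})$ |
| One coupling, no lag | $\Omega(\min\{n,\kappa\})$ |
| One coupling, lagged | $\Theta(\min\{\sqrt n,\log\kappa\})$ |
| Two couplings, lagged | $\Theta(\min\{n^{1/4},(\log\kappa)^{1/3}\})$ |
| Full coupling | $\Theta(1)$ |

These results concern the accuracy of undamped preconditioners. We make no claim about adversarial regret and report no experiments.

### 1.1 Preliminaries

**Notation.** Eigenvalues are ordered $\lambda_1\ge\lambda_2\ge\cdots$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A matrix $X$ is *within a factor $C$* of $Y$ if $C^{-1}Y\preceq X\preceq CY$. Vectorization is row-major. Positive constants $c,C$ may change between occurrences.

**Window.** The window is an integer $N\ge2$, and $\beta=1-1/N$. Thus $4^{-s/N}\le\beta^s\le e^{-s/N}$ for $s\geq0$.

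**Error measures.** For an estimate $L$ of an $n\times n$ matrix $A\succ0$, the *whitened factor* is $S=A^{-1/2}LA^{-1/2}$. With $\mathrm D_{\ell\mathrm d}(X,Y)=\operatorname{tr}(XY^{-1})-\log\det(XY^{-1})-n$, define
$$\operatorname{cond}(S)=\frac{\lambda_1(S)}{\lambda_n(S)},\qquad \operatorname{div}(S)=\min_{c>0}\frac{\mathrm D_{\ell\mathrm d}(A,cL)}n=\log\frac{\operatorname{tr}S^{-1}}n+\frac{\log\det S}n.$$
Both ignore the scale of $L$, and $0\le\operatorname{div}\le\log\operatorname{cond}$. Both $\operatorname{div}$ and $\log\operatorname{cond}$ add under Kronecker products. A preconditioner is therefore accurate exactly when both of its factors are.

## 2 Related Work

**Kronecker-factored optimizers.** Lin et al. (2025) derive Shampoo-KL as a covariance estimator. Liu et al. (2026) compare the factor updates induced by different Bregman divergences. Parshakova et al. (2026) build optimizers from the matrix normal model of gradients, whose centered version we use. Xie et al. (2025) prove a better regret bound for one-sided Shampoo than the original two-sided bound, which suggests looking beyond those bounds for the benefit of coupling.

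**Kronecker covariance estimation.** Alternating coupled updates on a stored sample is the flip-flop algorithm (Dutilleul, 1999). In fixed dimension, a few flip-flop steps are asymptotically efficient (Werner et al., 2008), while the uncoupled estimator can be very inefficient (McCormack & Hoff, 2023). Tsiligkaridis et al. (2013) give high-dimensional rates for bounded condition numbers. Bouchard et al. (2021) propose an online Riemannian estimator.

The closest result is due to Franks et al. (2021). They show that the maximum likelihood estimator has nearly optimal error with no dependence on conditioning, up to logarithmic factors in the dimension. They compute it by repeated passes over a stored sample. Theorem 3.5 instead treats the one-pass moving average used by optimizers. It has no logarithm of the dimension, and conditioning enters only its burn-in.

The Shampoo row of our table reflects the known role of effective rank in covariance estimation (Koltchinskii & Lounici, 2017). We know of no earlier sharp threshold for a finite number of couplings.

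## 3 Averaging Windows of Coupled Kronecker Products

### 3.1 Chains of partial couplings

In Sections 3.1–3.3, let $n\ge2$ and
$$G_t=A^{1/2}Z_tB^{1/2},$$
where the $Z_t$ are independent $n\times n$ standard Gaussian matrices. The gradient covariance is $A\otimes B$. Choose $\Lambda\ge2$ so that the eigenvalues of $A$ and $B$ lie in $[1/\Lambda,\Lambda]$.

Write $G_t^{(k)}=G_t$ for odd $k$ and $G_t^{(k)}=G_t^\top$ for even $k$, and likewise for $Z_t$. Starting from $F_t^{(0)}=I$ and $F_0^{(k)}=I$, define the *depth-$k$ factor*
$$F_t^{(k)}=\beta F_{t-1}^{(k)}+\frac1{Nn}\,G_t^{(k)}\big(F_{t-1}^{(k-1)}\big)^{-1}G_t^{(k)\top}.\tag{1}$$
It estimates $A$ for odd $k$ and $B$ for even $k$. Depth one is Shampoo's left factor. Depth two is the moving-average form of the partially coupled right factor of Anonymous (2027), with the inverse lagged by one step.

The whitened factors satisfy $S_t^{(0)}=B^{-1}$ and
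$$S_t^{(k)}=\beta S_{t-1}^{(k)}+\frac1{Nn}\,Z_t^{(k)}\big(S_{t-1}^{(k-1)}\big)^{-1}Z_t^{(k)\top}.\tag{2}$$

### 3.2 The spectrum of a coupled factor

A coupled factor can be accurate even when the factor it uses for whitening is very inaccurate. To understand this, we need the whole spectrum of an inaccurate factor.

Given $p_1\ge\dots\ge p_n>0$, merge the $n$ geometric sequences $(\beta^sp_i/(Nn))_{s\ge0}$ into one list $w_1\ge w_2\ge\cdots$, breaking ties in favor of smaller $i$. For $1\le j\le n$, set
$$T_j=\sum_{i>j}w_i,\qquad \mu_j(p)=(n-j)w_j+T_j,\qquad D(p)=\min_{j\le n}\frac{\mu_j(p)}{w_j}.\tag{3}$$
The numbers $\mu_j(p)$ decrease in $j$.

**Lemma 3.1** (Spectrum of a moving average). *Let $z_1,z_2,\dots$ be independent $\mathcal N(0,I_n)$ vectors, and let $\bar S=\sum_iw_iz_iz_i^\top$. With probability at least $1-Cne^{-cD(p)}$,*
$$C^{-1}\mu_j(p)\le\lambda_j(\bar S)\le C\mu_j(p)\qquad\text{for all }j\le n.$$
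*The constants are absolute.*

Let $p^{(0)}$ list the eigenvalues of $B$. Define $\mu^{(k)}=\mu(p^{(k-1)})$, and let $p^{(k)}$ list the reciprocals of $\mu^{(k)}$ in decreasing order.

**Theorem 3.2** (Spectrum at every depth). *Let $D=\min\{n,D(p^{(0)}),\dots,D(p^{(k-1)})\}$. With probability at least $1-C_k\,tn\,e^{-cD}$,*
$$C_k^{-1}\mu_j^{(k)}\le\lambda_j\big(S_s^{(k)}\big)\le C_k\,\mu_j^{(k)}$$
*for all $j\le n$ and all $C_kN\log\Lambda\le s\le t$. Here $C_k$ depends only on $k$.*

All depths share the same gradients, so the weights in (2) depend on earlier summands. The proof removes this dependence by a Loewner comparison with a sum that has deterministic weights (Appendices A.2 and A.3).

### 3.3 The window law for partial coupling

For $\kappa\ge e$, define
$$N_1=\min\{n,\kappa\},\qquad N_k=\min\big\{n^{1/2^{k-1}},\ (\log\kappa)^{1/(2^{k-1}-1)}\big\}\quad(k\ge2).$$

**Theorem 3.3** (Window law). *Fix $k\ge1$ and put $\alpha=2^{1-k}$. In the model of Section 3.1, each conclusion below holds at any given time $t\ge CN\log(N\Lambda)$ with probability at least $1-Ctn\exp(-cn^\alpha)$.*

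**(a) Upper bound.** *If $N\ge CN_k$, then for every $A$ and every $B$ with $\operatorname{cond}(B)\le\kappa$,*
$$\operatorname{cond}\big(S_t^{(k)}\big)\le1+C\sqrt{N_k/N}.$$

**(b) Lower bound.** *Fix $E>0$. If $N\le cN_k$, there is a $B$ with $\operatorname{cond}(B)\le\kappa$ such that, for every $A$,*
$$\log\operatorname{cond}\big(S_t^{(k)}\big)\ \ge\ \operatorname{div}\big(S_t^{(k)}\big)\ \ge\ E.$$

*The constants depend only on $k$, and in (b) also on $E$.*

*Proof sketch (full proof in Appendix A.4).* Suppose the inverse of one factor has about $M$ eigenvalues per unit of logarithmic scale near the top of its spectrum. Averaging spreads each of them into $N$ weights per unit. About $NMu^2$ weights then lie within a factor $e^u$ of the largest.

The bottom of the next spectrum sits where this count reaches $n$. The density of weights there is about $\sqrt{nNM}$. Thus *each coupling replaces $nN/M$ by its square root*. At depth one, this quantity is at most of order $\min\{n,N\log\kappa\}$. The next factor is accurate once $NM\gg n$. □

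A preconditioner made from depths $k$ and $k+1$ therefore has worst-case window $\Theta(N_k)$. In particular, the original partially coupled pair is still limited by its Shampoo factor. Adding one statistic and using depths two and three gives the whole preconditioner the window $\Theta(\min\{\sqrt n,\log\kappa\})$.

For example, let $B$ have eigenvalues $i^{-2}$. Then $\log\kappa=2\log n$, so this pair needs only a window of order $\log n$.

The update displayed by Anonymous (2027) uses an inverse that includes the current gradient. This changes the answer.

**Proposition 3.4** (The lag is necessary). *Let $L_t=F_t^{(1)}$, $R_0=I$, and $R_t=\beta R_{t-1}+G_t^\top L_t^{-1}G_t/(Nn)$. Take $B=\operatorname{diag}(N_1,1,\dots,1)$. For $t\ge CN\log\Lambda$, with probability at least $1-Cte^{-cn}$,*
$$\operatorname{cond}\big(B^{-1/2}R_tB^{-1/2}\big)\ge cN_1/N.$$

### 3.4 Full coupling and Shampoo-KL

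Now let $G_t$ be $m\times n$, and put $d=\max\{m,n\}$ and $\rho=\max\{m/n,n/m\}$. Consider
$$L_t=\beta L_{t-1}+\frac{G_tR_{t-1}^{-1}G_t^\top}{Nn},\qquad R_t=\beta R_{t-1}+\frac{G_t^\top L_{t-1}^{-1}G_t}{Nm}.\tag{4}$$
Assume that, given the past, $G_t$ is centered Gaussian with covariance $\Sigma_t$. This covariance may depend on the entire past, including the preconditioners.

**Theorem 3.5** (Constant window for full coupling). *Suppose $A\otimes B\preceq\Sigma_t\preceq K\,A\otimes B$ for all $t$, with fixed $A,B\succ0$. Let $L_0,R_0\succ0$, with $L_0\otimes R_0$ within a factor $\Delta\ge2$ of $A\otimes B$. There is a constant $C$, depending only on $K$, such that the following holds for $N\ge C\rho$.*

*With probability at least $1-Ct^2e^{-d}$, at all times $CN\log(N\Delta)\le s\le t$,*
$$\operatorname{cond}\big(A^{-1/2}L_sA^{-1/2}\big),\ \operatorname{cond}\big(B^{-1/2}R_sB^{-1/2}\big)\ \le\ K\big(1+C\sqrt{\rho/N}\big),$$
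*and $L_s\otimes R_s$ is within a factor $C$ of $A\otimes B$.*

For $K=1$, the rate $\sqrt{\rho/N}$ is the usual sample covariance rate for the larger factor when the smaller one is known exactly.

*Proof sketch (full proof in Appendix A.6).* Anonymous (2027, Appendix A.8.1) observes that scalar coupled factors regulate each other. We prove a matrix form of this feedback: in whitened coordinates, $\|R_s^{-1}\|\le32\|L_s\|$ after one window. Every weight that enters $L_s$ from then on is small relative to $\|L_s\|$, however ill-conditioned the factors are. Martingale concentration then applies. □

**Corollary 3.6** (Tracking). *Fix $K,\rho,\Delta$. There are $N,t_0,C$ and $\delta>0$, depending only on these three numbers, with the following property. Suppose that:*

- *each $\Sigma_s$ lies between $H$ and $KH$ for some positive definite Kronecker product $H$, which may depend on $s$;*
- *$\Sigma_{s+1}$ is within a factor $e^\delta$ of $\Sigma_s$;*
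- *$L_0\otimes R_0$ is within a factor $\Delta$ of $\Sigma_1$.*

*Then, with probability at least $1-Cte^{-d}$, $L_s\otimes R_s$ is within a factor $C$ of $\Sigma_s$ for all $t_0\le s\le t$.*

### 3.5 Computational cost

Each further depth in (1) costs one stored factor, one inverse square root and two matrix products. The lag adds no products if the step is also preconditioned with $L_{t-1}^{-1/2}$. The matrix $L_{t-1}^{-1/2}G_t$ can then be reused, as in the four-product implementation of Anonymous (2027).

## 4 Conclusion

For Gaussian gradients with Kronecker covariance, coupling shortens the window needed to estimate a factor. The first lagged coupling replaces $\kappa$ by $\log\kappa$ and $n$ by $\sqrt n$. Each further coupling halves the exponent of $n$, and full coupling removes both dependencies. Our lower bounds concern these particular recursions, rather than all estimators. Damping, nonzero gradient means and covariances far from every Kronecker product remain to be treated.

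## A Appendix

### A.1 Supporting lemmas

We use two standard Gaussian estimates (Halko et al., 2011, Propositions 10.1, 10.3 and 10.4).

**(G1)** For a standard Gaussian matrix $\Gamma$ and fixed $P,Q$, with probability at least $1-e^{-u}$,
$$\|P\Gamma Q\|\le\|P\|\|Q\|_F+\|P\|_F\|Q\|+\sqrt{2u}\,\|P\|\|Q\|.$$

**(G2)** Let $X$ be a $d_1\times d_2$ standard Gaussian matrix with $h=|d_1-d_2|\ge4$, and let $X^+$ be its pseudoinverse. For $u\ge1$, each of the bounds
$$\|X^+\|\le Cu\sqrt{\max\{d_1,d_2\}}/h,\qquad\|X^+\|_F\le Cu\sqrt{\min\{d_1,d_2\}/h}$$
fails with probability at most $4u^{-h}$.

**Lemma A.1.** *For $X$ as in (G2) and any fixed $d_1\times d_1$ matrix $Q$,*
$$\big(\mathbb E\|X^+Q\|^{h/2}\big)^{2/h}\le C\big(\|Q\|_F/h+\|Q\|/\sqrt h\big).$$

*Proof.* Integrating (G2) shows that its bounds hold in $L^{h/2}$ with $u$ replaced by a constant. If $d_2>2d_1$, then $d_2\le2h$, and the bound on $\|X^+\|$ suffices.

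Suppose $d_2\le2d_1$. The matrix $X^+$ has the same law as $X^+O$, where $O$ is an independent Haar orthogonal matrix. We use the Gaussian comparison of Marcus & Pisier (1981). In the polar decomposition $\Gamma=O|\Gamma|$ of a $d_1\times d_1$ Gaussian matrix, the two factors are independent, and $\mathbb E|\Gamma|$ is a multiple of $I$ that is at least $c\sqrt{d_1}$. By Jensen's inequality, the required moment is at most $C/\sqrt{d_1}$ times that of $\|X^+\Gamma Q\|$. By (G1) and then (G2), this is at most
$$\frac C{\sqrt{d_1}}\Big(\frac{\sqrt{d_1}}h\|Q\|_F+\sqrt{\frac{d_1}h}\,\|Q\|+\sqrt h\,\frac{\sqrt{d_1}}h\|Q\|\Big).\qquad\square$$

**Lemma A.2** (Predictable weights). *Given the past, let $Z_s\in\mathbb R^{m\times n}$ be centered Gaussian with covariance between $I$ and $KI$. Let $Q_s\succeq0$ be determined by the past. Over a fixed finite range of times, set*
$$X=\sum_sZ_sQ_sZ_s^\top,\qquad\bar X=\sum_s\mathbb E_{s-1}\big[Z_sQ_sZ_s^\top\big],\qquad a=\sum_s\operatorname{tr}Q_s.$$
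*Then $aI\preceq\bar X\preceq KaI$. For fixed $b>0$, $0<\eta\le1$ and $d\ge m$, with probability at least $1-2e^{-d}$,*
$$\max_s\|Q_s\|\le b\quad\Longrightarrow\quad\|X-\bar X\|\le\eta\|\bar X\|+32Kbd/\eta.$$

*Proof.* For a unit vector $v$, the conditional covariance of $Z_s^\top v$ lies between $I$ and $KI$. This gives the first claim.

For the second, replace $Q_s$ by zero whenever $\|Q_s\|>b$. Conditionally, $\xi_s=v^\top Z_sQ_sZ_s^\top v$ is a sum of independent $\chi_1^2$ variables with coefficients in $[0,Kb]$. For $\theta=\eta/(4Kb)$, it follows that
$$\log\mathbb E_{s-1}\,e^{\pm\theta(\xi_s-\mathbb E_{s-1}\xi_s)}\le2\theta^2Kb\,\mathbb E_{s-1}\xi_s.$$
Markov's inequality for the two exponential supermartingales gives
$$|v^\top(X-\bar X)v|\le\tfrac\eta2\,v^\top\bar Xv+16Kbd/\eta$$
with probability at least $1-2e^{-4d}$. Take a union bound over a $1/4$-net of at most $9^m$ unit vectors. Passing from the net to the operator norm costs a factor of two (Vershynin, 2018, Chapter 4). □

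### A.2 Proof of Lemma 3.1

Call a geometric sequence *active at $j$* if it contributes to $w_1,\dots,w_j$. The active sequences are those numbered $1,\dots,\ell_j$ for some $\ell_j\ge1$. Put $\gamma_j=T_j/w_j$.

In each active sequence, the first term outside $w_1,\dots,w_j$ is at least $\beta w_j$. The reciprocals of its terms inside that list sum to at most $N/w_j$. Hence
$$\gamma_j\ge N\ell_j/2\ge1,\qquad\sum_{i\le j}\frac1{w_i}\le\frac{N\ell_j}{w_j}\le\frac{2\gamma_j}{w_j}.\tag{5}$$
We may assume that $D(p)$ exceeds a large absolute constant, since otherwise the probability bound is vacuous. Fix $j$.

**Upper bound.** Condition on $z_1,\dots,z_{j-1}$ and restrict $\bar S$ to their orthogonal complement, which has dimension $n-j+1$. By Courant–Fischer and (G1) with $u=\mu_j/w_j$,
$$\sqrt{\lambda_j(\bar S)}\le\sqrt{w_j+T_j}+\sqrt{(n-j+1)w_j}+\sqrt{2\mu_j}\le C\sqrt{\mu_j},$$
except with probability $e^{-D(p)}$. The infinite sum is covered by taking the monotone limit of finite sums.

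**Lower bound when $n-j>\gamma_j$.** Let $h=n-j$, let $X$ have rows $z_1,\dots,z_j$, and put $W=\operatorname{diag}(w_1,\dots,w_j)$. Then
$$\lambda_j(\bar S)\ge\lambda_j(X^\top WX)=\|X^+W^{-1/2}\|^{-2}.$$

**Lower bound when $n-j\le\gamma_j$.** Let $h=\lceil\gamma_j\rceil-1$. By interlacing, $\lambda_j(\bar S)$ is at least the smallest eigenvalue of the leading $j\times j$ submatrix.

Decrease the weights after $w_j$ so that finitely many remain and they sum to $hw_j$. Each is at most $w_j$, so their vector is a convex combination of permutations of $(w_j,\dots,w_j,0,\dots,0)$, with $h$ nonzero entries. The function $S\mapsto\lambda_{\min}(S)^{-h/4}$ is convex and the $z_i$ are exchangeable. Therefore
$$\mathbb E\,\lambda_j(\bar S)^{-h/4}\le\mathbb E\,\lambda_{\min}(X^\top WX)^{-h/4}\le\mathbb E\|X^+W^{-1/2}\|^{h/2}.$$
Here $X$ is $(j+h)\times j$ standard Gaussian, and $W$ has diagonal $w_1,\dots,w_j$ followed by $h$ copies of $w_j$. The last inequality follows from $v=(X^+W^{-1/2})(W^{1/2}Xv)$.

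**Combining.** In both cases $h\ge c\mu_j/w_j\ge cD(p)$ and $\|W^{-1}\|=1/w_j$. By (5), $\operatorname{tr}W^{-1}\le Ch/w_j$. Lemma A.1 gives
$$\big(\mathbb E\,\lambda_j(\bar S)^{-h/4}\big)^{4/h}\le C/(hw_j)\le C/\mu_j.$$
By Markov's inequality, $\lambda_j(\bar S)\ge\mu_j/(eC)$ except with probability $e^{-h/4}$. A union bound over $j$ finishes the proof. □

### A.3 Proof of Theorem 3.2

From (3), $\mu_1(p)\le2p_1$. Lowering every $p_i$ to $p_n$ shows that $\mu_n(p)=T_n\ge\beta p_n\ge p_n/2$. Consequently,
$$2^{-k}/\Lambda\le\mu_j^{(k)}\le2^k\Lambda.\tag{6}$$

**Step 1: A comparison process.** For $s\ge1$, choose measurably an orthonormal eigenbasis $v_{s,1},\dots,v_{s,n}$ of $(S_{s-1}^{(k-1)})^{-1}$, in decreasing order of eigenvalues. Put $z_{s,i}=Z_s^{(k)}v_{s,i}$. The basis is determined before $Z_s$ is drawn. For each fixed $k$, the vectors $z_{s,i}$ are therefore independent standard Gaussians. Add further independent copies for $s\le0$, and define
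$$\bar S_s^{(k)}=\frac1{Nn}\sum_{u\le s}\beta^{s-u}\sum_ip_i^{(k-1)}z_{u,i}z_{u,i}^\top.$$
Lemma 3.1 applies to each of these matrices.

We work on the event that its conclusion holds at all depths up to $k$ and all times $0,\dots,t$, and that $\|Z_s\|\le3\sqrt n$ for $1\le s\le t$. A union bound gives this event the stated probability. It needs no independence between depths.

**Step 2: Induction on depth.** Suppose the eigenvalues of $(S_s^{(k-1)})^{-1}$ are within a factor $C'$ of $p^{(k-1)}$ for $\tau\le s\le t$. For $k=1$ this holds with $\tau=0$ and $C'=1$. Comparing the summands one at a time gives, for $s\geq\tau$,
$$\frac1{C'}\big(\bar S_s^{(k)}-\beta^{s-\tau}\bar S_\tau^{(k)}\big)\preceq S_s^{(k)}\preceq C'\bar S_s^{(k)}+\beta^{s-\tau}S_\tau^{(k)}.$$
Since $S_u^{(k-1)}\succeq\beta^uI/\Lambda$ for every $u$, equation (2) implies
$$\|S_\tau^{(k)}\|\le10\Lambda\beta^{-\tau}.\tag{7}$$
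Also $\|\bar S_\tau^{(k)}\|\le C\mu_1^{(k)}$. By (6), both terms involving time $\tau$ are a sufficiently small multiple of $\mu_n^{(k)}$ once $s\ge2\tau+C_kN\log\Lambda$. Weyl's inequality then gives the claim at depth $k$. □

### A.4 Proof of Theorem 3.3

Write $p'$ for the decreasing list of reciprocals of $\mu(p)$, and $r(p)=\sum_ip_i/p_1$ for the effective rank. For $y\ge1$, call $p$ *$y$-dense* if its merged list satisfies $\gamma_j\ge nN/y$ for all $n/2\le j\le n$.

Each sequence contributes at most $1+N\log(w_1/w_j)$ terms to $w_1,\dots,w_j$, so
$$j\le\ell_j\big(1+N\log(w_1/w_j)\big).\tag{8}$$

**Lemma A.3** (Each coupling takes a square root). *If $p$ is $y$-dense, then $p'$ is $\max\{8,\sqrt{32y}\}$-dense, and both $D(p)$ and $r(p')$ are at least $cn\min\{1,N/y\}$.*

*Proof.* Let $M=nN/y$. Since $\mu_j/w_j=n-j+\gamma_j$, we have $D(p)\ge\min\{n/2,M\}$.

For $j\ge n/2$, density gives $T_{j-1}\le(1+1/M)T_j$ and $\mu_j\le(1+(n-j)/M)T_j$. As $\mu_n=T_n$,
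$$p'_{i+1}\ge p'_1e^{-2i/M}\qquad(0\le i\le n/2).\tag{9}$$
Summing over $i\le\min\{n,M\}/2$ gives the bound on $r(p')$.

Now consider the merged list of $p'$ at an index $n/2\le j\le n$, and let $\ell=\ell_j$. If $\ell\le n/2$, sequence $\ell+1$ is inactive, so (9) gives $w_j\ge w_1e^{-2\ell/M}$. By (8), $n/2\le\ell+2y\ell^2/n$. In all cases, therefore, $\ell\ge\min\{n/4,\,n/\sqrt{8y}\}$. Apply (5). □

By induction, if $p^{(0)}$ is $y$-dense, then
$$p^{(i)}\text{ is }32\,y^{2^{-i}}\text{-dense for every }i\ge0.\tag{10}$$

**Proof of (a).** Let $p=p^{(k-1)}$. We first show that
$$\eta^2:=\frac n{N\,r(p)}\le\frac{CN_k}N.\tag{11}$$
For $k=1$, this follows from $r(p)\ge\max\{1,n/\kappa\}$.

For $k\ge2$, put $Y=\min\{n,N\log\kappa\}$. The merged list of $p^{(0)}$ has $w_j\ge w_1/\kappa$ for $j\le n$. By (5), (8) and $\ell_j\ge1$, the list $p^{(0)}$ is $8Y$-dense. Lemma A.3 and (10) give
$$\eta^2\le C\big(1/N+(Y^\alpha/N)^2\big).$$
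Since $N\ge N_k$ and $1-\alpha\ge1/2$,
$$Y^\alpha/N=\min\big\{n^\alpha/N,\ (\log\kappa)^\alpha/N^{1-\alpha}\big\}\le\sqrt{N_k/N}.$$
This proves (11). It also gives $N\ge Y^\alpha$, so $nN/Y\ge n^\alpha$. By Lemma A.3, Theorem 3.2 applies at depth $k-1$ with $D\ge cn^\alpha$.

Work on the event from its proof, and let $\tau$ be its burn-in time. For $k=1$, take $\tau=0$ and impose no event. Apply Lemma A.2 to
$$Q_s=\beta^{t-s}\big(S_{s-1}^{(k-1)}\big)^{-1}/(Nn),\qquad\tau<s\le t.$$
Here $\bar X=aI$, with $a\ge c\,p_1r(p)/n$, and $\|Q_s\|\le b:=Cp_1/(Nn)$. Thus $bn\le C\eta^2a$ and $\|X-aI\|\le C\eta a$.

By (6) and (7), the remaining term $\beta^{t-\tau}S_\tau^{(k)}$ has norm at most $a/N\le\eta a$ when $t\ge CN\log(N\Lambda)$. Hence $\|S_t^{(k)}-aI\|\le C\eta a$, and (11) proves (a). □

For the lower bound, call $p$ *$M$-steep*, for an integer $M\ge1$, if $p_{i+M}\le p_i/2$ whenever $i+M\le n$.

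**Lemma A.4** (The square root is sharp).

*(i) If an integer $M'$ satisfies $M'\ge2N\ell_n$ and $M'\ge\gamma_j$ for all $j\le n$, then $p'$ is $M'$-steep.*

*(ii) If $p$ is $M$-steep and $NM\le n$, then $p'$ is $\lceil8\sqrt{nNM}\rceil$-steep.*

*Proof.* (i) Let $j+M'\le n$. Some sequence contributes more than $2N$ of the terms $w_j,\dots,w_{j+M'}$, so $w_{j+M'}\le w_j/2$. Therefore
$$\mu_{j+M'}=(n-j-M'+\gamma_{j+M'})\,w_{j+M'}\le(n-j)w_j/2\le\mu_j/2.$$

(ii) Let $\ell=\ell_n$. We claim that $\ell\le4\sqrt{nM/N}$. If $\ell<2M$, this follows from $NM\le n$.

Otherwise put $g=\lfloor\ell/(2M)\rfloor\ge\ell/(4M)$. At least $\ell/2$ indices satisfy $p_i\ge2^gp_\ell$. Each of their sequences has at least $gN/2$ terms strictly larger than the first term of sequence $\ell$. All these terms lie among $w_1,\dots,w_n$, so $n\ge N\ell^2/(16M)$. This proves the claim.

For $j\le n$, each sequence active at $j$ contributes at most $Nw_j$ to $T_j$. The first terms of the inactive sequences are at most $w_j$ and halve every $M$ indices, so together these sequences contribute at most $2MNw_j$. Thus $\gamma_j\le N\ell+2NM\le6\sqrt{nNM}$, and (i) applies. □

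**Proof of (b).** Choose $x\ge9$, depending only on $k$ and $E$ as specified below. Set
$$Y=(Nx)^{1/\alpha},\qquad\ell=\lceil2n/Y\rceil,\qquad\kappa_0=Y\,2^{Y/N}.$$
For small enough $c$, the assumption $N\le cN_k$ gives $Y\le n$ and $\kappa_0\le\kappa$. Indeed, for $k=1$ we have $\kappa_0=Nx2^x$. For $k\ge2$ we have $\log\kappa_0\le2Y/N=2x^{1/\alpha}N^{1/\alpha-1}$.

Let $B$ have $\ell$ eigenvalues equal to $1$ and the others equal to $1/\kappa_0$. Note that $\ell\le3n/Y\le n/2$.

*Step 1: Depth one.* In the merged list of $p^{(0)}$,
$$Nn\,w_n\ge\beta^{n/\ell}\ge2^{-Y/N}\ge n/(\ell\kappa_0)>1/\kappa_0.$$
So exactly $\ell$ sequences are active at each index $n/2\le j\le n$, and the last $n-\ell$ sequences have total weight at most $N\ell w_n$. Hence $\gamma_j\le2N\ell$ for all $j\le n$. By Lemma A.4(i), $p^{(1)}$ is $M_1$-steep with $M_1=2N\ell\le6nN/Y$. By (5), $p^{(0)}$ is also $Y$-dense.

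*Step 2: Later depths.* Lemma A.4(ii) shows inductively that $p^{(i)}$ is $M_i$-steep with
$$M_i\le81\,nN/Y^{2^{1-i}}\qquad(1\le i\le k).$$
Its hypothesis $NM_i\le n$ holds for $i<k$, because then $Y^{2^{1-i}}\ge N^2x^2\ge81N^2$. In particular, $M_k\le81n/x$.

*Step 3: The divergence.* Put $p=p^{(k)}$. Steepness gives $p_i\le p_12^{1-i/M_k}$, so
$$\frac1n\sum_i\log p_i\le\log p_1+1-x/250.$$
By (10), $p^{(k-1)}$ is $32Nx$-dense. Lemma A.3 then gives $\frac1n\sum_ip_i\ge cp_1/x$. The same two results give $D\ge c\min\{n,nN/Y\}\ge cn^\alpha/x$ in Theorem 3.2. With the stated probability, that theorem yields
$$\operatorname{div}\big(S_t^{(k)}\big)\ge x/250-\log x-C_k.$$
Since $C_k$ does not depend on $x$, we can choose $x$ so that the right side is at least $E$. □

### A.5 Proof of Proposition 3.4

Since $L_s\succeq G_sG_s^\top/(Nn)$, we have $G_s^\top L_s^{-1}G_s/(Nn)\preceq I$. By induction, $R_t\preceq NI$.

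With the stated probability, $\|Z_s\|\le3\sqrt n$ and $\|Z_s\|_F^2\ge n^2/2$ for all $s\le t$. Then $\|Z_s\|_*\ge n^{3/2}/6$. As $\operatorname{tr}B\le2n$, equation (2) also gives $\operatorname{tr}S_s^{(1)}\le19n$ for $s\ge N\log\Lambda$. For these $s$, the bound $B\succeq I$ and Cauchy–Schwarz give
$$\operatorname{tr}\big(G_s^\top L_s^{-1}G_s\big)\ge\operatorname{tr}\big(Z_s^\top(S_s^{(1)})^{-1}Z_s\big)\ge\frac{\|Z_s\|_*^2}{\operatorname{tr}S_s^{(1)}}\ge cn^2.$$
Hence $\operatorname{tr}R_t\ge c_0n$ for an absolute constant $c_0>0$.

If $N\le c_0n/2$, some $j\ge2$ has $(R_t)_{jj}\ge c_0/2$. The first diagonal entry of $B^{-1/2}R_tB^{-1/2}$ is at most $N/N_1$, and comparing these two entries proves the claim. If $N>c_0n/2$, the claim follows from $\operatorname{cond}\ge1$. □

### A.6 Proofs for full coupling

**Proof of Theorem 3.5.** Constants here depend only on $K$. The recursion (4) commutes with whitening and with the rescaling $(L,R)\mapsto(cL,R/c)$. We may therefore take $A=I$, $B=I$ and $\|L_0\|=1$. All eigenvalues of $L_0$ and $R_0$ then lie in $[\Delta^{-2},\Delta^2]$.

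Apply Lemma A.2 with scalar weights and $\eta=1/(4K)$. For $N\ge512K^2\rho$, with probability at least $1-Cte^{-d}$, every block $J\subseteq[1,t]$ of $N$ consecutive times satisfies
$$\tfrac12I\preceq\frac1{Nn}\sum_{u\in J}G_uG_u^\top\preceq2KI,\qquad\tfrac12I\preceq\frac1{Nm}\sum_{u\in J}G_u^\top G_u\preceq2KI.\tag{12}$$
By a $\chi^2$ tail bound, we may also assume $\|G_u\|_F^2\le5Kmn$ for all $u\le t$. Each step below holds with $L$ and $R$ exchanged.

**Step 1: Feedback.** Let $s\ge N$. For $s-N<u\le s$, we have $L_s\succeq L_{u-1}/4$, so $L_{u-1}^{-1}\succeq I/(4\|L_s\|)$. Keep only these $N$ summands of $R_s$, whose discount factors are at least $1/4$. By (12),
$$\|R_s^{-1}\|\le32\|L_s\|.\tag{13}$$

**Step 2: Forgetting the initialization.** Suppose a block starts with $L\succeq yI$ and $R\preceq(16K/y)I$. Throughout the block, $L\succeq(y/4)I$. By (12), the increments to $R$ sum to at most $(8K/y)I$.

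Thus $R\preceq(24K/y)I$ throughout the block, and at its end $R\preceq((16K/e+8K)/y)I\preceq(16K/y)I$. Using (12) again, the block ends with
$$L\succeq y'I,\qquad y'=\beta^N\Big(1+\frac1{48K}\Big)y\le y.$$
So the hypothesis holds for the next block with $y'$ in place of $y$. Starting from $y=\Delta^{-2}$, we obtain
$$\lambda_{\min}(L_s)\ge\Delta^{-2}\beta^s\Big(1+\frac1{48K}\Big)^{\lfloor s/N\rfloor},\qquad\|L_s\|,\ \|R_s\|\le24K\Delta^2\beta^{-s}.\tag{14}$$
In particular, $\beta^{s-N}\|L_N\|\le\|L_s\|/N$ for $s\ge t_1:=\lceil CN\log(N\Delta)\rceil$.

**Step 3: Spectral accuracy.** Fix $t_1\le s\le t$ and write
$$L_s=\beta^{s-N}L_N+\sum_{N<u\le s}G_uQ_uG_u^\top,\qquad Q_u=\frac{\beta^{s-u}R_{u-1}^{-1}}{Nn}.$$
By (13) and $L_s\succeq\beta^{s-u+1}L_{u-1}$,
$$\|Q_u\|\le64\|L_s\|/(Nn).$$

This bound is random, so we apply Lemma A.2 at several scales. By (12) and (13), the ratio $\|L_s\|/\|L_N\|$ lies in $[2^{-s},(65K)^s]$. Condition on the first $N$ steps, and take a union bound over the $\mathcal O(s)$ relevant values $b=2^i\|L_N\|/(Nn)$. One of them satisfies $\max_u\|Q_u\|\le b\le128\|L_s\|/(Nn)$.

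With $\eta=\sqrt{\rho/N}$, we have $d/(Nn)\le\eta^2$. Lemma A.2 and Step 2 give
$$\|L_s-\bar X\|\le C\eta\,(a+\|L_s\|),\qquad aI\preceq\bar X\preceq KaI.$$
When $N/\rho$ is large enough, this implies $\|L_s\|\le2Ka$, and hence $\|L_s-\bar X\|\le C\eta a$. Therefore $\operatorname{cond}(L_s)\le K(1+C\eta)\le2K$. The total failure probability over $s\le t$ is at most $Ct^2e^{-d}$.

**Step 4: Scale.** For $s\ge t_1$, Step 3 and (13) give $L_s\otimes R_s\succeq I/(64K)$.

For the upper bound, let $l_s=\operatorname{tr}L_s/m$, $r_s=\operatorname{tr}R_s/n$ and $U_s=l_sr_s$. Since $\|R_s^{-1}\|\le2K/r_s$, taking traces in (4) gives
$$l_{s+1}\le\beta l_s+\frac{10K^2}{Nr_s},\qquad r_{s+1}\le\beta r_s+\frac{10K^2}{Nl_s}.$$
Multiplying these and using $U_s\ge1/(64K)$, we obtain $U_{s+1}\le\beta U_s+C/N$. By (14), $U_{t_1}\le C\Delta^4\beta^{-2t_1}$. Thus $U_s\le C$ once $s\ge3t_1+CN\log\Delta$. At these times, $\|L_s\otimes R_s\|\le4K^2U_s\le C$. □

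**Proof of Corollary 3.6.** Let $C_*$ be the constant of Theorem 3.5 for the parameter $4K$, and let $N=\lceil C_*\rho\rceil$. Let the integer $t_0$ be its burn-in time for the initial error $\Delta'=2K\max\{\Delta,4KC_*\}$. Put $\delta=(\log2)/(2t_0)$.

Suppose $L_u\otimes R_u$ is within a factor $\max\{\Delta,4KC_*\}$ of $\Sigma_{u+1}$, as it is for $u=0$. Condition on the first $u$ steps, and choose a Kronecker product $H$ with $2H\preceq\Sigma_{u+1}\preceq2KH$. Then $L_u\otimes R_u$ is within a factor $\Delta'$ of $H$, and $H\preceq\Sigma_s\preceq4KH$ for $u<s\le u+2t_0$.

By Theorem 3.5, except with probability $Ce^{-d}$, the matrix $L_s\otimes R_s$ is within a factor $C_*$ of $H$ for $u+t_0\le s\le u+2t_0$. It is therefore within a factor $4KC_*$ of every covariance in this interval. This proves the claim on the interval and restores the hypothesis at time $u+t_0$. Induction over $u=0,t_0,2t_0,\dots$ completes the proof. □
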